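# A Pivoting Algorithm Whose Average Number of Steps over All Feasible Right-Hand Sides Is Nearly Linear for Every Bounded-Variable Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simplex-type algorithms are observed to take about linearly many steps. The classical analysis of Adler and Megiddo gives a quadratic number, averaged over problems most of which have no optimal solution. This paper considers linear programs with $m$ equations and $n$ variables, each variable having finite lower and upper bounds. The matrix, the objective, and the bounds are arbitrary. Only the right-hand side is random, and it is uniformly distributed over the vectors for which the problem is feasible. Three results are proved under this model. First, Phase II of the ordinary parametric simplex method, started at the optimum of any fixed generic objective, takes at most $n-m$ pivots on the average, and the average is determined exactly. Second, a randomized complementary pivoting algorithm, which works with an auxiliary piecewise quadratic objective, solves the problem from scratch in at most $24n\log_2 n+54n$ expected steps. Third, a randomized parametric simplex algorithm, which splits the variables and pivots only on bases of the given matrix, solves it from scratch in $O(n\sqrt d\log n)$ expected pivots, where $d=\min(m,n-m)$. The matrix may be sparse or degenerate, and no bound involves a condition number or the length of the data.

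**Categories and Subject Descriptors:** F.2.1 [Analysis of Algorithms and Problem Complexity]: Numerical Algorithms and Problems; G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

**Additional Key Words and Phrases:** Average-case analysis, complementary pivoting, parametric simplex method, zonotopes

## 1. Introduction

Users of the simplex method report that the number of pivots is roughly proportional to the size of the problem [19]. In the worst case, however, even the parametric variants are exponential [17]. One would like three things of a probabilistic explanation. The bound should be close to linear, with Phase I included. The problems averaged over should have optimal solutions. Finally, as much of the data as possible should be left to an adversary.

We begin by recalling how far earlier work goes. Borgwardt [8] and Smale [21] draw the whole matrix from spherically symmetric distributions. Adler and Megiddo [3], Todd [24], and Adler, Karp, and Shamir [2] fix arbitrary nondegenerate data and choose only the direction of each inequality at random. They prove that the lexicographic self-dual method takes $O(d^2)$ steps on the average, where $d$ is the smaller dimension. Adler and Megiddo show that this order is exact for independent, identically distributed symmetric entries, and they point out the conflict with the belief in linear behavior. In their model an optimal solution exists with probability of order $d^{-1/2}$ when the two dimensions are equal, which gives the conditional bound $O(d^{5/2})$. For any other fixed ratio of the dimensions this probability is exponentially small. Adler [1] and Haimovich [11] obtain a linear bound under random directions, but for Phase II only.

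Spielman and Teng [22] add Gaussian noise of standard deviation $\sigma$ to every entry of an arbitrary normalized problem. For $k$ variables and $N$ inequalities, Bach and Huiberts [6] prove a bound of $O(\sigma^{-1/2}k^{11/4}\log^{7/4}N)$ in that model. The noise destroys sparsity and any other structure of the matrix. Kelner and Spielman [13] and Bach, Black, Huiberts, and Kafer [5] perturb right-hand sides instead. Their bounds depend, respectively, on the length of the data and on tolerances and scaling. Strongly polynomial algorithms have recently been found (see [16] and the references there), but they are of high degree and do not bound the length of a pivoting path.

We consider the problem

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\quad -1\le x_j\le 1\ \ (j=1,\dots,n),\tag{1}$$

where $A\in R^{m\times n}$ has rank $m$ and $1\le m<n$. Any finite bounds can be brought to this form. Slacks are counted among the $n$ variables, so the smaller dimension is $d=\min(m,n-m)$. We let $A$ and $c$ be arbitrary, and take $b$ *uniformly at random among the vectors for which (1) is feasible*. Thus every instance has an optimal solution, and only $m$ numbers are random. Our results are as follows.

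(i) Phase II of the parametric simplex method of Gass and Saaty [10], started at the optimum of any fixed generic objective, takes an expected number of pivots
$$\rho^{II}\le n-m.$$

(ii) A complete randomized algorithm, called Algorithm Q, takes an expected number of steps
$$\rho^Q\le 24n\log_2n+54n.$$
Like the methods of Wolfe [25] and Lemke [15], it pivots in a system of optimality conditions. These belong to an auxiliary piecewise quadratic problem, so its intermediate points need not be vertices.

(iii) A complete randomized algorithm, called Algorithm S, takes an expected number of pivots
$$\rho^S=O(n\sqrt d\,\log n).$$
It is the ordinary parametric simplex method, applied after each variable has been split into $O(\log n)$ parts. All its basis matrices are basis matrices of $A$.

Algorithm Q therefore meets all three requests above, and Algorithm S is subquadratic in $n$. We know of no earlier average-case bound that depends only on the dimensions while leaving both $A$ and $c$ untouched. The model is not comparable with that of [3], and we do not improve the quadratic bound within the latter.

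Several of our ideas have earlier sources. The count behind (i) is that of Adler and Haimovich, with volumes in place of sign patterns. The volumes come from the tilings of zonotopes studied by Shephard [20] and by Billera and Sturmfels [7]. In Phase I we use random polygonal imitations of the logarithmic barrier. The accounting for Algorithm Q is related to Karmarkar's count of rank-one updates [12]. The accounting for Algorithm S compares the total progress with the progress of one pivot, as in [13].

Section 2 presents the model and Section 3 the algorithms. Results (i), (ii), and (iii) are proved in Sections 4, 5, and 6, respectively. Section 7 collects the bounds and states what remains open.

## 2. The Probabilistic Model

Let $a_1,\dots,a_n$ be the columns of $A$. Problem (1) is feasible precisely when $b$ belongs to the zonotope
$$Z=A[-1,1]^n.$$
We assume that $b$ is uniform in $Z$, and denote the volume of $Z$ by $V$. Equivalently, one may draw $b$ uniformly from any box containing $Z$ and condition on the existence of an optimal solution. The model is invariant under row operations and under rescaling and shifting of the variables.

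There is also a description by symmetries. The feasible region is an intersection of $n$ slabs in a space of dimension $n-m$. Where the model of [3] reflects the constraints, ours translates them, keeps their directions and widths, and conditions on a nonempty intersection.

A *basis* is a set $B$ of $m$ indices such that $A_B$ is nonsingular. A basic solution is specified by $B$ and by the vector $\sigma\in\{-1,1\}^{n-m}$ of values of the nonbasic variables. The reduced costs are $\bar c_j=c_j-c_B^TA_B^{-1}a_j$ for $j\notin B$. With probability one no basic variable of any basic solution is at a bound. A feasible basic solution is then optimal if and only if $\sigma_j\bar c_j\le0$ for all $j\notin B$.

**LEMMA 1.** *The basic solution $(B,\sigma)$ is feasible with probability*
$$\pi(B)=2^m|\det A_B|/V,$$
*whatever $\sigma$ is. Moreover, $\sum_B\pi(B)=1$.*

PROOF. Feasibility means that $b$ lies in a certain translate of $A_B[-1,1]^m$, and this translate is contained in $Z$. Now take an objective none of whose reduced costs vanishes. Each $B$ has exactly one $\sigma$ that satisfies the optimality condition, and almost surely exactly one of these basic solutions is feasible. □

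The second assertion is the familiar formula for the volume of a zonotope [20]. The lemma shows that the expected number of vertices is exactly $2^{n-m}$ (compare [23]), so our bounds are not due to a scarcity of vertices. We also use it in the form
$$\sum_{|R|=m-1}\ \sum_{j=1}^n|\det[A_R,a_j]|=m\,2^{-m}V.\tag{2}$$

Arithmetic is exact throughout. The random choices of the algorithms are independent of $b$, and expectations are over both unless stated otherwise.

## 3. The Algorithms

We use the language of monotropic programming [18]. A *curve* is a polygonal line in the $(x,u)$-plane that is nondecreasing in both coordinates, begins with a vertical ray at $x=-1$, and ends with a vertical ray at $x=1$. It is the graph of the subdifferential of a convex function on $[-1,1]$. Let $\Gamma_1,\dots,\Gamma_n$ be curves, with functions $f_1,\dots,f_n$. A vector $x$ minimizes $\sum_jf_j(x_j)+g^Tx$ subject to $Ax=\beta$ if and only if there are $y$ and $u$ such that
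$$Ax=\beta,\qquad u=A^Ty-g,\qquad (x_j,u_j)\in\Gamma_j\quad(j=1,\dots,n).\tag{3}$$

Let $(\beta,g)$ move along a line. Select one edge of each curve, and take as unknowns the positions along these edges, the vector $y$, and the parameter of the line. Then (3) consists of $m+n$ linear equations in $m+n+1$ unknowns. We follow the line of solutions until some point $(x_j,u_j)$ reaches a corner. We then exchange the column of the old edge for that of the adjacent edge, and continue into the new edge. This is one *step*. It takes one ratio test and one pivot operation.

A curve with only horizontal and vertical edges is a *staircase*. For staircases the problem is a linear program, obtained by writing $x_j+1$ as a sum of bounded variables, one for each horizontal edge (see [9]). The procedure is then the parametric simplex method for this *split problem*, in its dual form when $\beta$ moves and its primal form when $g$ moves. In that case we count ordinary simplex pivots. The move of a variable from one bound to the other always counts as a pivot.

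Two solutions of (3) with the same $g$ satisfy
$$(\beta'-\beta)^T(y'-y)=\sum_j(x_j'-x_j)(u_j'-u_j)\ge0.\tag{4}$$
We need one more elementary estimate.

**LEMMA 2.** *Suppose that $|u|-ux\le w_j$ on $\Gamma_j$, and let $W=\sum_jw_j$. Every solution of (3) satisfies*

(a) *$y^T(\beta'-\beta)\le W+2\|g\|_1$ for all $\beta'\in Z$;*

(b) *$\theta\|A^Ty\|_1\le W+2\|g\|_1$ if $\beta\in(1-\theta)Z$, where $0<\theta\le1$.*

PROOF. The maximum of $y^T\beta'$ over $Z$ is $\|A^Ty\|_1$. Hence both left-hand sides are at most
$$\|A^Ty\|_1-y^T\beta=\|u+g\|_1-(u+g)^Tx\le W+2\|g\|_1.\qquad\square$$

**Algorithm Q.** Let $K=\lceil\log_2(16mn)\rceil$. Define
$$P_k=(1-2^{-k},\,2^k-1)\quad(0\le k<K),\qquad P_K=(1,2^K),\qquad P_{K+1}=(1,2^{K+1}),$$
and $P_{-k}=-P_k$. Let $\Pi$ be the curve through these points. Its corners are the points $P_k$ with $1\le|k|\le K$; the segment $P_{-1}P_1$ is a single edge. For each nonvertical edge, the product of its width and its height is at least $\frac12$.

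The curve $\Gamma_j$ is obtained by cutting the corners of $\Pi$ at random. On each of the two edges at a corner, mark the point whose distance from the corner is a fraction $\tau$ of the length of the edge, where
$$\Pr(\tau<r)=4r^2\qquad(0\le r\le\tfrac12).$$
On the two rays, use $P_KP_{K+1}$ and its negative as the edges. Replace the part between the two marks by the chord joining them. All these fractions are independent, within a curve and across curves.

The algorithm starts at $x=u=0$, $y=0$, and follows (3) along two lines:

*Phase I:* $(\beta,g)=(sb,0)$, with $s$ going from $0$ to $1$.

*Phase II:* $(\beta,g)=(b,tc)$, with $t$ going from $0$ to $\infty$.

Each $\Gamma_j$ has $4K$ corners. It is the graph $x=\phi_j(u)$ of a continuous, nondecreasing, piecewise linear function, which is strictly increasing for $|u|<2^K$. The coordinates $x$ and $u$ have the same sign on it. Each of its points with $0\le x<1$ lies in a rectangle with opposite corners $P_{k-1}$ and $P_{k+1}$, where $1\le k\le K$, so $u(1-x)\le 2^{k+1}2^{1-k}=4$. Thus Lemma 2 applies with $W=4n$. The strict monotonicity and the bound $4$ hold for $\Pi$ as well.

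**LEMMA 3.** *With probability one, Algorithm Q meets only one corner at a time and ends with an optimal solution of (1).*

PROOF. System (3) reads $A\phi(A^Ty-g)=\beta$, with $\phi$ acting coordinatewise. Consider the hyperplanes on which some $u_j$ equals the height of a corner of $\Gamma_j$. They lie in $y$-space in Phase I and in $(y,t)$-space in Phase II, and almost surely they are distinct. They cut the space into finitely many faces, on each of which $A\phi$ is affine.

Almost surely $b$ is interior to $Z$ and avoids the affine hull, the linear span, and the direction space of the image of each face, whenever these are proper subsets of $R^m$. Also, for small $s$ the solution is unique and lies inside the cell containing $y=0$. It follows that the set of solutions misses the faces of codimension two, meets each facet transversally in at most one point, and meets each cell in at most a segment or a ray.

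For each parameter value the solutions $y$ form a nonempty convex set. By Lemma 2(b) these sets are uniformly bounded on bounded parameter intervals. Hence the set of solutions is connected, and it is the finite polygonal path followed by the algorithm. On the last piece $x$ is a bounded affine function of $t$, so it is constant. It minimizes $t^{-1}\sum_jf_j(x_j)+c^Tx$ for all large $t$, and therefore it solves (1). □

The second algorithm needs a well-conditioned basis to start from. The following fact is essentially due to Knuth [14].

**LEMMA 4.** *In $m+\frac m2\log_2m$ pivots one can find a basis $B_0$ such that all entries of $A_{B_0}^{-1}A$ have absolute value at most $2$.*

PROOF. Process the rows in order. Divide each row by its entry of largest absolute value, and eliminate the column of that entry from the later rows. The resulting matrix has entries in $[-1,1]$ and a basis of determinant $\pm1$. By Hadamard's inequality, its minors of order $m$ are at most $m^{m/2}$ in absolute value. As long as the tableau has an entry of absolute value greater than $2$, pivot on it. Each such pivot more than doubles the absolute value of the basis determinant. □

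**Algorithm S.** Let $\alpha$ be uniform in $[0,1]$, and let $\gamma$ be independent of $\alpha$ with density $\chi(\gamma)=\frac32e^{-3|\gamma|}$. For every integer $k$ put
$$\xi_k=\tanh\frac{k+\alpha}2,\qquad \eta_k=\sinh(k+\alpha+\gamma).$$
The *infinite staircase* has the horizontal edges $[\xi_k,\xi_{k+1}]\times\{\eta_k\}$, joined by vertical edges at the *breakpoints* $\xi_k$.

Draw independent pairs $(\alpha_j,\gamma_j)$ for $j=1,\dots,n$, and put $w_j=e^{|\gamma_j|+1}$ and $W=\sum_jw_j$. Repeat the draw until it is *acceptable*, which means that
$$W\le20n\qquad\text{and}\qquad \tfrac1{8n}\le\alpha_j\le1-\tfrac1{8n}\ \text{ for all }j.$$
Then truncate each staircase. Keep only the breakpoints with $|k|\le\lceil5\ln n\rceil+15$, extend the two outer horizontal edges to $x=\pm1$, and add the vertical rays. Each curve now has the same number $N=O(\log n)$ of horizontal edges.

Take $B_0$ from Lemma 4. Let $g^0_j=0$ for $j\in B_0$ and $g^0_j=1$ otherwise. Put $x^0=-g^0$, $b^0=Ax^0$, and $T=1000n^2$. The algorithm follows (3) along three lines:

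*Stage 1:* $(\beta,g)=(b^0,tg^0)$, with $t$ going from $T$ to $0$.

*Stage 2:* $(\beta,g)=((1-s)b^0+sb,\,0)$, with $s$ going from $0$ to $1$.

*Stage 3:* $(\beta,g)=(b,tc)$, with $t$ going from $0$ to $\infty$.

It starts from the basis $B_0$, with each basic variable on the horizontal edge that contains $x=0$. Lemma 13 shows that this start is correct.

In both analyses the motion of the right-hand side is divided at $s=1-\epsilon$, where
$$\epsilon=2^{-\ell},\qquad \ell=\lceil\log_2(2m)\rceil.$$
Before this point we use the randomness of the curves, and after it the randomness of $b$. Note that $1/(4m)<\epsilon\le1/(2m)$. Thus $(1-\epsilon)^m\ge\frac12$, and
$$\int_1^{1/(1-\epsilon)}\mu^{m-1}\,d\mu\le\frac1m.\tag{5}$$

## 4. The Exact Average for Phase II

In this section the variables are not split. The parametric method starts at the vertex of (1) that minimizes $(c^0)^Tx$, and follows the minimizer of $(c^0+tc)^Tx$ as $t$ goes from $0$ to $\infty$.

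Call $c^0$ *generic* if, for every basis, its reduced costs $\bar c^0_j$ are nonzero and the ratios $\bar c^0_j/\bar c_j$ with $\bar c_j\ne0$ are distinct. This excludes finitely many hyperplanes. For instance, $(1,\zeta,\zeta^2,\dots)^T$ is generic for all sufficiently small $\zeta>0$.

**THEOREM 5.** *Let $A$ and $c$ be arbitrary, let $c^0$ be fixed and generic, and let $b$ be uniform in $Z$. Denote by $k(B)$ the number of $j\notin B$ with $\bar c^0_j\bar c_j<0$. The expected number of pivots is*
$$\rho^{II}=\sum_B\pi(B)\,k(B)\le n-m.$$
*If no reduced cost of $c$ vanishes, and $c^0$ is replaced by $-c^0$ with probability $\frac12$, then the expected number is exactly $(n-m)/2$.*

PROOF. Almost surely the problem is primal nondegenerate. For each $t$, at most one reduced cost of any basis vanishes, so the optimal face is always a vertex or an edge. The number of pivots is therefore one less than the number of vertices that are optimal on an open interval of values $t>0$.

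Fix $B$. Its reduced costs $\bar c^0_j+t\bar c_j$ do not depend on $b$. Exactly $k(B)$ of them change sign for $t>0$, each once, and at distinct values of $t$. So exactly $1+k(B)$ vectors $\sigma$ satisfy the optimality condition on an open interval. By Lemma 1 each of them is feasible with probability $\pi(B)$. Hence
$$\rho^{II}+1=\sum_B\pi(B)(1+k(B))=1+\sum_B\pi(B)k(B).$$
Under the additional assumption, the values of $k(B)$ for $c^0$ and for $-c^0$ add up to $n-m$. □

## 5. The Nearly Linear Bound

Throughout this section the curves are those of Algorithm Q. More than $m$ variables may move at once, so we need a substitute for the parallelepipeds of Lemma 1.

**LEMMA 6.** *Let $k\in\{m-1,m\}$, let $z\mapsto u(z)$ be an affine map from $R^k$ to $R^n$, and put $X(z)=\phi(u(z))$. Let $v$ be a fixed $m\times(m-k)$ matrix (empty if $k=m$). Then*
$$\int_{R^k}|\det[AX'(z),v]|\,dz\le2^k\sum_R|\det[A_R,v]|,$$
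*where the sum is over the sets $R$ of $k$ indices for which $z\mapsto u_R(z)$ is invertible.*

PROOF. Let $U$ be the linear part of $u$. By the Cauchy–Binet expansion,
$$\det[AX',v]=\sum_{|R|=k}\det[A_R,v]\,\det U_R\prod_{j\in R}\phi_j'(u_j),$$
where $U_R$ consists of the rows of $U$ indexed by $R$. If $\det U_R\ne0$, the substitution $z\mapsto u_R$ gives
$$\int|\det U_R|\prod_{j\in R}\phi_j'(u_j)\,dz=\prod_{j\in R}\int_{-\infty}^{\infty}\phi_j'=2^k.$$
The triangle inequality completes the proof. □

We combine this with the area formula. For a piecewise smooth map between spaces of equal dimension, the integral of the number of preimages equals the integral of the absolute value of the Jacobian. In the next two statements the curves are fixed and only $b$ is random.

**COROLLARY 7.** *The expected number of steps in Phase II is at most $4K(n-m)$.*

PROOF. Fix a corner of $\Gamma_j$, of height $\eta\ne0$. If $a_j=0$ and $c_j=0$, the corner is never reached. Otherwise, parametrize the hyperplane $a_j^Ty-tc_j=\eta$ by $z\in R^m$, and let $u(z)=A^Ty-tc$. Distinct steps at this corner give distinct solutions of $AX(z)=b$.

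By the area formula and Lemma 6, the expected number of these solutions is at most $\sum_{B\not\ni j}\pi(B)$. Bases containing $j$ do not appear, because $u_j(z)$ is constant. Each curve has $4K$ corners, and each basis omits $n-m$ indices. □

**COROLLARY 8.** *The expected number of steps in Phase I with $s\ge1-\epsilon$ is at most $2Kn$.*

PROOF. Fix a corner of $\Gamma_j$, of height $\eta$. We may assume that $a_j\ne0$. Parametrize the hyperplane $a_j^Ty=\eta$ by $z\in R^{m-1}$, and let $u(z)=A^Ty$. A step at this corner gives a solution of
$$b=\mu AX(z),\qquad 1\le\mu=1/s\le1/(1-\epsilon).$$
Since $|X_i|\le1$ for all $i$, the Jacobian of the map $(z,\mu)\mapsto b$ has absolute value
$$\mu^{m-1}|\det[AX',AX]|\le\mu^{m-1}\sum_i|\det[AX',a_i]|.$$
By Lemma 6, (2), and (5), its integral is at most $\frac1m\cdot2^{m-1}\cdot m2^{-m}V=V/2$. Thus each of the $4Kn$ corners contributes at most $\frac12$. □

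For smaller $s$ the distribution of $sb$ is far from uniform in $Z$, and this argument loses an exponential factor. The random cuts take over here.

**LEMMA 9.** *For every fixed $b\in Z$, the expected number of steps in Phase I with $s\le1-\epsilon$ is at most $12n\ell$.*

PROOF. In this range Lemma 2(b) gives $\|u\|_1\le4n/\epsilon<2^K$. Every $\phi_j$ is strictly increasing there. By (4) the solution of (3) is unique, and it is a continuous piecewise affine function of $s$. We denote derivatives with respect to $s$ by dots. We have $\dot x_i\dot u_i\ge0$ for every $i$, and
$$\sum_i\dot x_i\dot u_i=b^T\dot y.\tag{6}$$

Fix an index $i$ and condition on the curves $\Gamma_j$ with $j\neq i$. Consider the *uncut system*, in which $\Gamma_i$ is replaced by $\Pi$. The preceding remarks apply to it too. Its $i$th point moves along nonvertical edges of $\Pi$, and its motion does not depend on the cuts of $\Gamma_i$. Let $r(s)\le\frac12$ be the distance from this point to the nearer end of its edge, as a fraction of the length of the edge.

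The corners of $\Gamma_i$ are the marks, and they lie on $\Pi$. If the actual point $(x_i,u_i)$ is at a corner, then the actual solution also solves the uncut system. By uniqueness, the uncut point is then at a mark. The fraction $\tau$ of a mark has density $8r$. So the conditional expected number of steps at corners of $\Gamma_i$ during an interval $I$ is at most
$$\int_I8r|\dot r|\,ds.$$

Now fix $s$. With probability $4r^2$, the mark on the half-edge containing the uncut point has $\tau<r$. The uncut point then lies inside a part of $\Pi$ that was retained in $\Gamma_i$. In that event the two solutions coincide near $s$, and $\dot x_i\dot u_i$ equals $\dot r^2$ times the product of the width and the height of the edge. It follows that, for almost every $s$,
$$E[\dot x_i\dot u_i\mid\Gamma_j,\ j\ne i]\ge4r^2\cdot\tfrac12\dot r^2=\tfrac1{32}(8r\dot r)^2.$$

Remove the conditioning, sum over $i$, and apply the Cauchy–Schwarz inequality and (6). The expected number of steps during $I$ is at most
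$$\sum_i\int_I\big(32\,E[\dot x_i\dot u_i]\big)^{1/2}ds\le\Big(32\,n\,|I|\;E\!\int_Ib^T\dot y\,ds\Big)^{1/2}.$$

By (4), $b^Ty\ge0$. By Lemma 2(a) with $\beta'=b$, we have $(1-s)b^Ty\le4n$. For $I=[1-2^{1-k},1-2^{-k}]$ this gives $|I|\int_Ib^T\dot y\,ds\le4n$. Such an interval therefore contributes at most $\sqrt{128}\,n<12n$. The intervals with $k=1,\dots,\ell$ cover $[0,1-\epsilon]$. □

**THEOREM 10.** *Let $A$ and $c$ be arbitrary and let $b$ be uniform in $Z$. Algorithm Q solves (1) with probability one, and*
$$\rho^Q\le24n\log_2n+54n.$$
*If no reduced cost of $c$ vanishes, then also $\rho^Q\ge2(n-m)\log_2n$.*

PROOF. Correctness is Lemma 3. Corollaries 7 and 8 and Lemma 9 give $\rho^Q\le12n\ell+6Kn$, where $\ell\le\log_2n+2$ and $K\le2\log_2n+5$.

Under the additional assumption the optimal solution is a unique vertex, so at least $n-m$ variables end at a bound. Each of them starts at $0$ and must pass $2K$ corners on the way. □

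## 6. The Bound for Staircases

We turn to Algorithm S. In Lemmas 11 and 12 the staircases are infinite and are not conditioned on being acceptable. Direct integration gives $Ew_j=3e/2$ and $Ew_j^2=3e^2$. Therefore
$$EW\le5n,\qquad EW^2\le23n^2.\tag{7}$$
By Markov's inequality and a union bound, a draw is acceptable with probability at least $1-\frac14-\frac14=\frac12$.

A random staircase gives rise to three densities in the $(x,u)$-plane, all taken to be zero for $|x|\ge1$. Let $h(x,\cdot)$ be the density of the height at which it crosses the vertical line through $x$. Let $\lambda(\cdot,u)$ be the density of the abscissa at which it crosses the horizontal line through $u$. Let $\kappa$ be the intensity of its corners, so that the expected number of corners in a set is the integral of $\kappa$ over that set. We introduce coordinates $p$ and $q$ by
$$x=\tanh(p/2),\qquad u=\sinh q,$$
and put $F=e^{|q-p|}$.

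**LEMMA 11.** *On the $j$th infinite staircase, $|u|-ux\le F\le w_j$. Moreover, $\kappa^2\le128\,Fh\lambda$ everywhere.*

PROOF. On the staircase, $D=q-p$ lies in $[\gamma_j-1,\gamma_j]$, so $F\le w_j$. If $p$ and $q$ have the same sign, then
$$|u|-ux=|u|(1-|x|)\le\tfrac12e^{|q|}\cdot2e^{-|p|}\le F.$$
Otherwise $|u|-ux\le2|u|\le e^{|q|}\le F$.

The staircase crosses a given vertical or horizontal line at a point with $D=\gamma-\tau$, where $\tau$ is uniform in $[0,1]$ and independent of $\gamma$. The density of this $D$ is $\bar\chi(D)=\int_0^1\chi(D+\tau)\,d\tau$. In the coordinates $(p,q)$ the corners are $(k+\alpha,k+\alpha+\gamma)$ and $(k+1+\alpha,k+\alpha+\gamma)$. Writing $p'=dp/dx$ and $q'=dq/du$, we obtain
$$h=\bar\chi(D)q',\qquad\lambda=\bar\chi(D)p',\qquad\kappa=(\chi(D)+\chi(D+1))\,p'q'.$$
Since $\int_0^1e^{-3\tau}d\tau>\frac14$, both $\chi(D)$ and $\chi(D+1)$ are at most $4\bar\chi(D)$. Hence $\kappa^2\le64p'q'h\lambda$. Finally,
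$$p'q'=\frac{1+\cosh p}{\cosh q}\le2F.\qquad\square$$

The inequality for $\kappa$ is symmetric in the two axes. The next lemma therefore serves for both primal and dual pivots.

**LEMMA 12.** *Let $\Gamma_1,\dots,\Gamma_n$ be independent infinite staircases, or their mirror images in the diagonal. Fix an $r\times n$ matrix $M$ of rank $r$, vectors $\beta,\delta,g$, and a compact interval $I$. Consider the system*
$$Mx=\beta+s\delta,\qquad u=M^Ty-g,\qquad(x_j,u_j)\in\Gamma_j\qquad(s\in I).$$
*Suppose that, for every draw, it is solvable throughout $I$, its solutions meet only finitely many edges, and the values of $\delta^Ty$ lie in an interval of length $5W/|I|$. Then the expected number of pivots is $O\big(n\sqrt{\min(r,n-r+1)}\big)$.*

PROOF. We first dispose of degeneracy. Fix a basis, with horizontal edges for the basic variables and vertical edges for the others. The basic $x_j$ are affine functions of $s$ determined by the staircases of the nonbasic variables. The nonbasic $u_j$ are determined by the staircases of the basic ones. The staircases are independent, and each breakpoint and each height has a density. Hence, almost surely, no nonbasic $u_j$ equals the height of a horizontal edge of $\Gamma_j$. Almost surely also, basic variables are at breakpoints only at isolated interior points of $I$, and only one at a time.

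It follows that $x(s)$ is unique. Call $j$ *loose* if $x_j$ is not at a breakpoint. Between pivots exactly $r$ indices are loose, and $y$ is unique. At a pivot exactly $r-1$ are loose, and the solutions $y$ form the segment from the old value to the new one. Let $\Delta y$ and $\Delta u$ denote the changes at a pivot. By (4), $\delta^Ty$ is nondecreasing in $s$, so
$$\sum_{\text{pivots}}|\delta^T\Delta y|\le5W/|I|.\tag{8}$$

Fix $i$ and condition on the staircases other than $\Gamma_i$. A *configuration* $\omega$ consists of a set $R\not\ni i$ such that $R\cup\{i\}$ is a basis of $M$, a horizontal edge of $\Gamma_j$ for each $j\in R$, and a vertical edge of $\Gamma_j$ for each $j\notin R\cup\{i\}$.

The vertical edges and the equations $Mx=\beta+s\delta$ determine $x$ as an affine function of $s$. Write $X_\omega(s)$ for its $i$th component. Let $I_\omega$ be the set of $s\in I$ for which each $x_j$, $j\in R$, is interior to its edge. Similarly, the horizontal edges and the value $\eta$ of $u_i$ determine $y$ and $u$. Let $J_\omega$ be the set of $\eta$ for which each $u_j$, $j\notin R\cup\{i\}$, is interior to its edge.

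These objects do not depend on $\Gamma_i$. Whenever $(s,\eta)\in I_\omega\times J_\omega$ and $(X_\omega(s),\eta)\in\Gamma_i$, they give a solution of the system. We abbreviate
$$\langle G\rangle_i=\sum_\omega\int_{I_\omega}\int_{J_\omega}G\,d\eta\,ds,$$
where functions on the plane are evaluated at $(X_\omega(s),\eta)$. Let $E_i$ denote expectation over $\Gamma_i$, and let $\nu$ be $0$ or $1$. We establish three estimates.

*Corners.* When $i$ leaves the basis, the old basic solution determines a configuration with $\dot X_\omega\neq0$ and a corner of $\Gamma_i$ in $X_\omega(I_\omega)\times J_\omega$. This pair determines the pivot. Thus
$$E_i[\text{number of pivots at which }i\text{ leaves}]\le\langle\kappa|\dot X_\omega|\rangle_i.\tag{9}$$
This includes pivots in which $i$ reenters on its next horizontal edge.

*Horizontal edges.* For fixed $s\in I_\omega$, the integral $\int_{J_\omega}h\,d\eta$ is the probability that the height of $\Gamma_i$ over $X_\omega(s)$ lies in $J_\omega$. In that event $\omega$ describes the optimal basis at $s$, and $i$ is loose. These events are almost surely disjoint for different $\omega$. Since $F\le w_i$ on $\Gamma_i$,
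$$\langle F^\nu h\rangle_i\le E_i\Big[w_i^\nu\int_I\mathbf 1\{i\text{ is loose}\}\,ds\Big].\tag{10}$$

*Vertical edges.* Let $\dot X_\omega\ne0$ and fix $\eta\in J_\omega$. The integral $\int_{I_\omega}\lambda|\dot X_\omega|\,ds$ is the probability that $\Gamma_i$ crosses height $\eta$ at an abscissa $X_\omega(s)$ with $s\in I_\omega$. In that event $s$ is a pivot whose loose set is $R$, and $\eta$ is the value of $u_i$ in one of the solutions at $s$. For the given $i$, a pivot determines $\omega$, and the values $\eta$ that lead to it lie in an interval of length $|\Delta u_i|$.

The velocity $\dot x$ of the configuration vanishes outside $R\cup\{i\}$, and $\Delta u$ vanishes on $R$. Hence
$$\delta^T\Delta y=\dot x^T\Delta u=\dot X_\omega\,\Delta u_i.$$
Multiplying by the remaining factor $|\dot X_\omega|$, integrating over $\eta$, and summing over $\omega$, we get
$$\langle F^{1-\nu}\lambda\dot X_\omega^2\rangle_i\le E_i\Big[w_i^{1-\nu}\sum_{\text{pivots with }i\text{ not loose}}|\delta^T\Delta y|\Big].\tag{11}$$

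By Lemma 11,
$$\kappa|\dot X_\omega|\le\sqrt{128}\,(F^\nu h)^{1/2}(F^{1-\nu}\lambda\dot X_\omega^2)^{1/2}.$$
Let $L$ be the expected number of pivots. Remove the conditioning and sum (9) over $i$. The Cauchy–Schwarz inequality yields
$$L^2\le128\Big(\sum_iE\langle F^\nu h\rangle_i\Big)\Big(\sum_iE\langle F^{1-\nu}\lambda\dot X_\omega^2\rangle_i\Big).$$
We now insert (10), (11), and (8). For $\nu=0$ the two factors are at most $r|I|$ and $5EW^2/|I|$. For $\nu=1$ they are at most $|I|\,EW$ and $5(n-r+1)EW/|I|$. The lemma follows from (7). □

The factor $n-r+1$, which had no counterpart in Lemma 9, is the price of moving only the basic variables. The same factor occurs in the volume sampling of bases [4].

**LEMMA 13.** *For infinite staircases, system (3) is solvable at every $t\ge0$ in Stage 1 and at every $s\le1-\epsilon$ in Stage 2. On bounded parameter intervals its solutions meet finitely many edges. In Stage 1, the quantity $\psi=(g^0)^T(x-x^0)$ satisfies*
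$$0\le\psi\le\min(2n,\,W/t).\tag{12}$$
*For an acceptable draw, the starting basis of Algorithm S is optimal at $t=T$, and the truncation has no effect until $s=1-\epsilon$ in Stage 2.*

PROOF. Any $x$ with $Ax=b^0$ satisfies
$$x_{B_0}=-\sum_{j\notin B_0}(1+x_j)A_{B_0}^{-1}a_j.\tag{13}$$
Let $\theta=1/(4n)$, and take $x_j=-1+\theta$ for $j\notin B_0$. By Lemma 4 the remaining components have absolute value at most $\frac12$. Thus $b^0\in(1-\theta)Z$, and in Stage 2 we have $\beta\in(1-\epsilon\theta)Z$ for $s\le1-\epsilon$.

The function of an infinite staircase tends to infinity at $\pm1$, since $|\eta_k|(\xi_{k+1}-\xi_k)$ has positive limits as $k\to\pm\infty$. So a minimizer exists in the open cube, and (3) is solvable. Lemmas 2(b) and 11 bound $u$, and hence only finitely many edges are met.

In Stage 1 we have $(u+tg^0)^T(x-x^0)=y^TA(x-x^0)=0$. Therefore
$$t\psi=u^T(x^0-x)\le\|u\|_1-u^Tx\le W.$$
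Since $\psi=\sum_{j\notin B_0}(1+x_j)$, this proves (12).

Now let the draw be acceptable. At $t=T$, (12) and (13) give $|x_i|\le2W/T\le1/(25n)$ for $i\in B_0$. Every breakpoint has absolute value at least $\tanh(1/(16n))>1/(25n)$. So these variables lie on the horizontal edges containing $0$. The heights of those edges determine $y$, then $u$, and then, almost surely, all of $x$.

Finally, Lemma 2(b) gives $\|u\|_1\le4n(20n+2Tn)+Tn$ in Stage 1, and $\|u\|_1\le320n^3$ in Stage 2 for $s\le1-\epsilon$. Both bounds are at most $10^4n^4$. Each point $(x_j,u_j)$ thus has
$$|q|\le4\ln n+10,\qquad |p|\le|q|+\ln(20n)\le5\ln n+13.$$
It lies strictly between the outermost breakpoints that were kept. □

**THEOREM 14.** *Let $A$ and $c$ be arbitrary and let $b$ be uniform in $Z$. Algorithm S solves (1) with probability one, and*
$$\rho^S=O(n\sqrt d\,\log n),$$
*with an absolute implied constant.*

PROOF. Finding $B_0$ takes $O(n\log n)$ pivots. By Lemma 13, Stage 1 and the part $s\le1-\epsilon$ of Stage 2 may be analyzed with infinite staircases. Conditioning on an acceptable draw at most doubles the expectations there.

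*Stage 1.* Let the $n-m$ rows of $C$ form a basis of the null space of $A$. System (3) is equivalent to
$$Cu=-tCg^0,\qquad x=C^Tz+x^0,\qquad(x_j,u_j)\in\Gamma_j.$$
This has the form of Lemma 12 with the axes exchanged, $M=C$, and $\delta=-Cg^0$. Here $\delta^Tz=-\psi$. By (12) and the inequality $W\ge2n$, the hypothesis of the lemma holds on $[0,1]$ and on every interval $[t,2t]$. Since $O(\log n)$ such intervals cover $[0,T]$, this stage contributes $O(n\sqrt d\log n)$.

*Stage 2, with $s\le1-\epsilon$.* Fix $b$, and take $M=A$ and $\delta=b-b^0$. Lemma 2(a), with $\beta'=b^0$ and with $\beta'=b$, gives
$$-W/s\le\delta^Ty\le W/(1-s).$$
At $s=0$, Lemma 2(b) gives $|\delta^Ty|\le2\|A^Ty\|_1\le8nW$. By monotonicity, $\delta^Ty\ge-8nW$ throughout. The hypothesis of Lemma 12 therefore holds on $[0,1/(2n)]$, and on $[s,2s]$ and $[1-2s,1-s]$ for $s\le\frac14$ within the range considered. Again $O(\log n)$ intervals suffice, and the contribution is $O(n\sqrt d\log n)$.

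For the rest of the proof we fix the truncated staircases and use the randomness of $b$. Their heights are the costs in the split problem, and almost surely this cost vector is generic in the sense of Section 4. Indeed, different parts of one variable have different heights and the same coefficient $c_j$, while heights belonging to different variables are independent and have densities before the conditioning.

*Stage 2, with $s\ge1-\epsilon$.* A basis of the split problem consists of a basis $B$ of $A$ and a horizontal edge for each $j\in B$. It has one optimal setting of the nonbasic variables, and it is feasible for $\beta$ in a parallelepiped. Almost surely the segment meets no face of codimension two of these parallelepipeds. A pivot occurs when $\beta$ reaches a facet.

A facet is specified by a set $R$ of $m-1$ indices with their edges, together with a further index, an edge for it, and an end of that edge. Given $R$, the last three can be chosen in at most $2nN$ ways. Parametrize the facet by $x_R$, and write $b=b^0+\mu(\beta-b^0)$ with $\mu=1/s$. Since $\beta-b^0\in2Z$, the Jacobian of the map $(x_R,\mu)\mapsto b$ has absolute value
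$$\mu^{m-1}|\det[A_R,\beta-b^0]|\le2\mu^{m-1}\sum_j|\det[A_R,a_j]|.$$
As the edges for $R$ vary, the volumes of the ranges of $x_R$ add up to $2^{m-1}$. By the area formula, (2), and (5), the expected number of pivots is at most
$$\frac1V\cdot2nN\cdot2^{m-1}\cdot\frac2m\cdot m2^{-m}V=2nN.$$

*Stage 3.* The split problem has $nN$ bounded variables, and its right-hand side is uniform in its own zonotope, which is a translate of $Z$. By Theorem 5, this stage takes at most $nN-m$ pivots on the average. It ends at an optimal solution for $c$.

Since $N=O(\log n)$, the sum of the contributions is $O(n\sqrt d\log n)$. □

## 7. Conclusion

For a linear program with finite bounds on all variables, averaging over the feasible right-hand sides suffices to remove the exponential worst case, whatever the matrix and the objective are. The ordinary parametric Phase II, from a fixed generic objective, satisfies
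$$\rho^{II}\le n-m.$$
The two complete algorithms satisfy
$$\rho^Q\le24n\log_2n+54n\qquad\text{and}\qquad\rho^S=O\big(n\sqrt{\min(m,n-m)}\,\log n\big).$$
If $n\ge2m$ and no reduced cost of $c$ vanishes, then $\rho^Q$ lies between two constant multiples of $n\log n$. The upper bounds persist when $A$, $c$, and the bounds are drawn from any distribution, provided that $b$ is conditionally uniform. If the density of $b$ is at most $\Phi$ times the uniform one, they are multiplied by at most $\Phi$.

The proofs need both the finite bounds and the comparison with the uniform distribution. They give no useful estimate when $b$ is confined to a small neighborhood of an adversarial point, so they are not a smoothed analysis. We have also proved no matching lower bound for Algorithm S. We leave open whether a complete parametric method that pivots only on bases of $A$ can have a nearly linear average under this model, and whether some other complete pivoting algorithm can avoid the logarithm in $\rho^Q$.
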